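\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}

\newcommand{\dR}{\mathbb{R}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\dQ}{\mathbb{Q}}
\newcommand{\dC}{\mathbb{C}}
\newcommand{\dT}{\mathbb{T}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bZ}{\overline{\mathbb{Z}}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\ind}{\mathbf{1}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}

\title[Four observations per curve]
{Four randomly timed observations per curve identify every c\`adl\`ag shape
in the periodic shape invariant model with positive scales}
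\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many observations per curve are needed to recover the common shape
of a large number of shifted and rescaled periodic curves. Each curve is observed at
its own independent random times, whose density is positive. The scales and heights are
bounded, and the errors are independent with a common unknown law. If the scales are
positive, four observations per curve identify every nonconstant c\`adl\`ag shape, in
particular every nonconstant continuous one, up to the deformations of the model. If the
scales are nonzero with unknown signs, six observations do. Neither number can be lowered,
even for smooth symmetric shapes. No condition on the Fourier coefficients is required.
The main step is to prove that a c\`adl\`ag function on the circle is determined, up to
rotation, by its four-point distributions. We deduce an estimator, based on recursively
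updated statistics, which is uniformly consistent over compact classes for arbitrary
deterministic shifts.
\end{abstract}

\maketitle

\section{INTRODUCTION}

In many experiments, one pattern is recorded repeatedly with a different timing, amplitude
and baseline. The shape invariant model of Lawton, Sylvestre and Maggio \cite{LSM}
describes such data. We consider its periodic version
\begin{equation}
\label{model}
Y_{i,j}=a_{j}f(X_{i,j}-\theta_{j})+v_{j}+\veps_{i,j},
\qquad 1\leq i\leq n,\quad 1\leq j\leq p,
\end{equation}
where the shape $f$ and the deformations $(a_j,\theta_j,v_j)$ are unknown. When the number
$p$ of curves is fixed and $n$ grows, one may estimate the deformations, align the curves and
smooth, see \cite{KG}, \cite{GLM}, \cite{Vimond}. Fraysse \cite{Fraysse}, following Bercu and
Fraysse \cite{BF}, does this recursively for random observation times, provided that the
first Fourier coefficient of $f$ is not zero. He also draws attention to the delicate nature of
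identifiability in this model, and to the role of the signs of the $a_j$.

In a long electrocardiogram or a longitudinal study, however, it is $p$ that grows. For fixed
$n$ the deformations are incidental parameters in the sense of Neyman and Scott \cite{NS}, and
they cannot be estimated consistently. The results for large $p$ closest to ours rely on densely
observed curves. Bigot and Gadat \cite{BG} observe whole curves in white noise and know the law
of the shifts. Bontemps and Gadat \cite{BoG} let this law be unknown, but need a nonzero first
harmonic. The consistency of Fr\'echet means in \cite{BC}, \cite{BGe} requires $n$ to grow.

Our first aim is to decide whether some fixed $n$ identifies \emph{every} shape, and to find
the smallest such $n$. For c\`adl\`ag shapes, under the hypotheses of Section 2, the answer is
four when the scales are positive and six when their signs are unknown. Four is only one more than
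the number of unknown parameters attached to each curve.

The existence of such a number is not suggested by the usual method for removing shifts,
which is to compute the correlations $\int f(x+x_1)\cdots f(x+x_n)\,dx$. Order three is enough
when no Fourier coefficient vanishes, but no fixed order is enough in general, even for smooth
functions \cite{GM}, \cite{JK}, \cite{BNR}. More is known for arithmetic data on a finite cyclic group.
Gr\"unbaum and Moore \cite{GM} showed that order six determines a nonnegative rational-valued
function, and that order four determines a set whose first Fourier coefficient is not zero. They
suggested that this last condition is superfluous. We refer to \cite{Pebody}, \cite{KK}, \cite{AB} for
further results on finite groups.

Our second aim, on which the first depends, is a reconstruction theorem on the circle: the
four-point distributions of a c\`adl\`ag function determine it up to rotation. This is not a
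limiting case of a statement on finite groups. The distributions cannot be restricted to a grid,
and a continuous function may cross each intermediate level infinitely often. We use instead the
fact that it crosses each \emph{band} of levels finitely often. The fastest crossings produce
functions concentrated near finite sets, and these bring the arithmetic of roots of unity into play.

Our last aim is estimation. We build, from statistics updated after each curve, an estimator of $f$
which is uniformly consistent over compact classes. We obtain no rate of convergence.

Section 2 lists the hypotheses. The reconstruction theorem is stated in Section 3, the
identifiability results in Section 4 and the estimator in Section 5. Section 6 proves the
reconstruction theorem and Section 7 proves the statistical results.

\section{MODEL AND HYPOTHESES}

Let $\dT=\dR/\dZ$ and $e(x)=\exp(2\pi ix)$. A function is c\`adl\`ag if it is right-continuous
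with left limits. We work with \eqref{model} under the following hypotheses.

\begin{itemize}
\item[$(\cH_1)$] The times $X_{i,j}$ are independent, with a common density $g$ which is positive
almost everywhere on $\dT$.
\item[$(\cH_2)$] The shape $f:\dT\to\dR$ is c\`adl\`ag, $\int f=0$ and $\int f^2=1$.
\item[$(\cH_3)$] The errors $\veps_{i,j}$ are independent, with a common law $\nu$, and
independent of the times.
\item[$(\cH_4)$] The triples $(a_j,\theta_j,v_j)$ are independent, with a common law $Q$, and
independent of the times and errors. Under $Q$, the pair $(a,v)$ is bounded and $a\neq0$ a.s.
\end{itemize}

All of $f$, $g$, $\nu$ and $Q$ are unknown. The normalization in $(\cH_2)$ only excludes constant
shapes. No moment of $\nu$ is needed, and $a$, $\theta$, $v$ may be dependent. In Section 5,
$(\cH_4)$ is replaced by deterministic deformations.

Unlike in \cite{Fraysse}, each curve has its own observation times. This is unavoidable for fixed $n$
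and arbitrary shifts: with common times and equal shifts, only $n$ values of $f$ would enter the data.

A translation of $f$ can be absorbed in the $\theta_j$, and a change of sign in the $a_j$ when these
may be negative. We therefore compare shapes through
$$
d_+(f,f^*)=\min_{t\in\dT}\|f^*-f(\cdot+t)\|_2,
\qquad
d_\pm(f,f^*)=\min\bigl(d_+(f,f^*),d_+(-f,f^*)\bigr).
$$

\section{RECONSTRUCTION OF A PERIODIC FUNCTION}

Let $U$ be uniform on $\dT$ and let $\epsilon$ be an independent fair sign. The \emph{$n$-point laws}
of $f$ are the laws of the vectors $(f(U+x_i))_{i\leq n}$, indexed by $x\in\dT^n$. Its
\emph{symmetrized $n$-point laws} are those of $(\epsilon f(U+x_i))_{i\leq n}$.

\begin{thm}
\label{thmrec}
Let $f:\dT\to\dR$ be c\`adl\`ag and nonconstant, and let $f^*:\dT\to\dR$ be bounded and measurable.
\begin{itemize}
\item[(i)] If $f$ and $f^*$ have the same four-point laws, then $d_+(f,f^*)=0$.
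\item[(ii)] If they have the same symmetrized six-point laws, then $d_\pm(f,f^*)=0$.
\end{itemize}
\end{thm}

\begin{rem}
The smallest period of $f$ need not be $1$. Step functions on a regular grid are covered, so (i) includes
the finite statement suggested in \cite{GM}. We do not know whether the theorem holds when $f$ is only
bounded and measurable.
\end{rem}

\section{IDENTIFIABILITY OF THE SHAPE FUNCTION}

Denote by $P_n(f,g,\nu,Q)$ the law of the data $(X_{i,j},Y_{i,j})_{i\leq n}$ of one curve.

\begin{thm}
\label{thmid}
Assume that $(f,g,\nu,Q)$ and $(f^*,g^*,\nu^*,Q^*)$ satisfy $(\cH_1)$ to $(\cH_4)$ and that
$P_n(f,g,\nu,Q)=P_n(f^*,g^*,\nu^*,Q^*)$.
\begin{itemize}
\item[(i)] If $n\geq4$ and $a>0$ a.s. under both $Q$ and $Q^*$, then $d_+(f,f^*)=0$.
\item[(ii)] If $n\geq6$, then $d_\pm(f,f^*)=0$.
\end{itemize}
\end{thm}

Both numbers are optimal, even if $g$, $\nu$ and $Q$ are known.

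\begin{thm}
\label{thmsharp}
Assume $(\cH_1)$, $(\cH_3)$ and $(\cH_4)$, with $\theta$ uniform on $\dT$ and $v=0$. In each of the
following cases there exist even $C^\infty$ shapes $f^+$, $f^-$ satisfying $(\cH_2)$ with the stated
properties.
\begin{itemize}
\item[(i)] If $a=1$, then $P_3(f^+,g,\nu,Q)=P_3(f^-,g,\nu,Q)$ and $d_+(f^+,f^-)>0$.
\item[(ii)] If $a$ is a fair sign independent of $\theta$, then $P_5(f^+,g,\nu,Q)=P_5(f^-,g,\nu,Q)$ and
$d_\pm(f^+,f^-)>0$.
\end{itemize}
\end{thm}

\section{ESTIMATION OF THE SHAPE FUNCTION}

In this section the deformations are deterministic, and we use the next hypothesis in place of $(\cH_4)$.

\begin{itemize}
\item[$(\cH_5)$] The $\theta_j$ are arbitrary, and the $(a_j,v_j)$ lie in a known compact set
$K\subset(\dR\setminus\{0\})\times\dR$. Moreover $f\in\cF$, $g\in\cG$ and $\nu\in\cN$, where $\cF$ is a known
$L^2$-compact set of shapes satisfying $(\cH_2)$, $\cG$ a known $L^1$-compact set of a.e. positive densities,
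and $\cN$ a known weakly compact set of laws.
\end{itemize}

For example, $\cF$ may be defined by any modulus of continuity or by a bound on the total variation, and
$\cN$ by a bound on the second moment. Enumerate as $(\varphi_m)_{m\geq1}$ the functions
$$
(x,y)\longmapsto e\bigl(\langle k,x\rangle+\langle t,y\rangle\bigr),\qquad k\in\dZ^n,\quad t\in\dQ^n.
$$
When the $p$-th curve $(X_p,Y_p)$ arrives, set $\wh\Phi_{p-1,p}=0$ and update
\begin{equation}
\label{recursion}
\wh\Phi_{p,m}=\wh\Phi_{p-1,m}+\frac1p\Bigl(\varphi_m(X_p,Y_p)-\wh\Phi_{p-1,m}\Bigr),\qquad 1\leq m\leq p.
\end{equation}
Let $\Omega$ be the set of all $\omega=(f,g,\nu,Q)$ with $(f,g,\nu)\in\cF\times\cG\times\cN$ and $(a,v)\in K$
a.s. under $Q$. Put $\Phi_m(\omega)=\int\varphi_m\,dP_n(\omega)$. We define $\wh f_p$ as the first component of a
measurable minimizer over $\Omega$ of
$$
C_p(\omega)=\max_{m\leq p}\frac1m\bigl|\wh\Phi_{p,m}-\Phi_m(\omega)\bigr|.
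$$

\begin{thm}
\label{thmest}
Assume $(\cH_1)$ to $(\cH_3)$ and $(\cH_5)$. Suppose either that $n\geq4$, $K\subset(0,\infty)\times\dR$ and
$d=d_+$, or that $n\geq6$ and $d=d_\pm$. For every $\delta>0$ there are $C,c>0$ such that, for all $p$ and all
parameters allowed by $(\cH_5)$,
$$
\dP\bigl(d(f,\wh f_p)\geq\delta\bigr)\leq C\exp(-cp).
$$
In particular, $d(f,\wh f_p)$ tends to zero almost surely.
\end{thm}

\begin{rem}
Suppose that $n\leq3$, respectively $n\leq5$, and that $\cF$ and $K$ allow the corresponding example of Theorem
\ref{thmsharp}. Averaging over the deformations shows that every estimator has maximal risk at least
$d(f^+,f^-)/2$, for every $p$. Thus four and six are also the thresholds for uniform consistency. Note that only
\eqref{recursion} is recursive. We make no claim about the cost of minimizing $C_p$.
\end{rem}

\section{PROOF OF THE RECONSTRUCTION THEOREM}

We prove the two parts of Theorem \ref{thmrec} together. In case (i), put $E=\{1\}$ and $n=4$. In case (ii), put
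$E=\{-1,1\}$ and $n=6$. Let $G=\dT\times E$, written additively and equipped with its Haar probability, and identify
$\dT$ with $\dT\times\{1\}$. The characters of $G$ are written $s=(k,\iota)\in\dZ\times\wh E$, where $\wh E$ is
$\{0\}$ or $\dZ/2\dZ$. Set $F(x,\epsilon)=\epsilon f(x)$ and define $F^*$ likewise. The hypothesis says that all the
integrals
\begin{equation}
\label{corr}
\int_G\prod_{i=1}^n\phi_i\bigl(F(z+z_i)\bigr)\,dz,
\end{equation}
with $\phi_i$ real, bounded and Borel, are unchanged when $F^*$ replaces $F$. We have to show that $F^*$ is a
translate of $F$.

We first write $F^*$ as the image of $F$ under a Fourier multiplier. We then show that this multiplier is periodic
up to a translation, and finally that it is a translation.

\subsection{Multipliers.}
Let $\cA$ be the algebra of the functions $\phi\circ F$, and let $S$ be the set of characters $s$ such that
$\wh u(s)\neq0$ for some $u\in\cA$. One can always take for $u$ one of the indicators $u_c=\ind\{F\leq c\}$.
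The set $S$ is symmetric and contains $0$. Let $\Gamma$ be the group of the functions $\chi:S\to\dC$ of modulus one
such that $\chi(0)=1$ and
\begin{equation}
\label{defGamma}
s_1+\cdots+s_n=0\quad\Longrightarrow\quad\chi(s_1)\cdots\chi(s_n)=1\qquad(s_i\in S).
\end{equation}
For $u\in L^2(G)$ with spectrum in $S$, let $T_\chi u$ have the Fourier coefficients $\chi(s)\wh u(s)$. The
elements $s\mapsto s(z)$ of $\Gamma$, with $z\in G$, are called \emph{translations}. The next lemma adapts
standard arguments, see \cite{GM}, \cite{JK}.

\begin{lem}
\label{lemmult}
Let $\chi\in\Gamma$. Applying $T_\chi$ to each factor preserves the integral of any product of at most four
translates of elements of $\cA$. There is a bounded function $F_\chi(x,\epsilon)=\epsilon f_\chi(x)$ such that
$T_\chi(\phi\circ F)=\phi\circ F_\chi$ for all $\phi$. Finally, $F^*=F_\chi$ for some $\chi\in\Gamma$.
\end{lem}

\begin{proof}
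Since $\chi(-s)=\overline{\chi(s)}$, the operator $T_\chi$ preserves real functions. By \eqref{defGamma}, the first
assertion holds for trigonometric polynomials with spectrum in $S$. In particular $T_\chi$ is an $L^4$ isometry on
them, and the assertion follows by taking Fej\'er means. Expanding the square now gives
$\|T_\chi(uw)-T_\chi u\,T_\chi w\|_2^2=0$ for $u,w\in\cA$. Hence $F_\chi=T_\chi F$ has the same moments as $F$,
so the same law, and $T_\chi(\phi\circ F)=\phi\circ F_\chi$ for polynomial $\phi$. This extends to all $\phi$ by
density in $L^2$. The form of $F_\chi$ follows because $T_\chi$ commutes with translations.

For $u=\phi\circ F$, write $u^*=\phi\circ F^*$. Taking Fourier coefficients in \eqref{corr} gives
$\prod\wh{u_i^*}(s_i)=\prod\wh{u_i}(s_i)$ whenever $\sum s_i=0$, for at most $n$ factors. The case of two factors
shows that $\wh{u^*}(s)=\chi(s)\wh u(s)$, with $|\chi(s)|=1$ and $\chi(s)$ independent of $u$. The cases of one and of
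$n$ factors show that $\chi\in\Gamma$.
\end{proof}

It remains to prove that \emph{every $\chi\in\Gamma$ is a translation}. If the first coordinates of the elements
of $S$ have greatest common divisor $D$, then $f$ has period $1/D$ and may be replaced by $f(\cdot/D)$. So we
assume that $D=1$.

\subsection{Fastest crossings.}
Two indicator functions $u,w$ on $\dT$ are called \emph{separated} if $\dT$ can be cut into finitely many arcs, on
each of which $u$ or $w$ vanishes a.e.

\begin{lem}
\label{lemsep}
If $I,J$ are disjoint compact intervals and $\chi\in\Gamma$, then $\ind\{f_\chi\in I\}$ and $\ind\{f_\chi\in J\}$
are separated.
\end{lem}

\begin{proof}
Since $f$ is c\`adl\`ag, $\dT$ can be cut into finitely many arcs on which the oscillation of $f$ is less than the
distance between $I$ and $J$. Let $\delta$ be the shortest of their lengths. For $u=\ind\{F\in I\}$,
$w=\ind\{F\in J\}$ and $0<h<h'<\delta$, we have
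$$
\int_G u(z)w(z+h)u(z+h')\,dz=\int_G w(z)u(z+h)w(z+h')\,dz=0.
$$
By Lemma \ref{lemmult}, the same holds with $F_\chi$. Thus, in an arc shorter than $\delta$, three Lebesgue density
points of the disjoint sets $\{f_\chi\in I\}$ and $\{f_\chi\in J\}$ never alternate. In such an arc, one set therefore
lies to the left of the other, up to null sets.
\end{proof}

\begin{lem}
\label{lemloc}
Let $V(x,y)=\sum_\gamma c_\gamma u_\gamma(x)w_\gamma(y)$ be a finite sum, where $c_\gamma\in\dC$ and each pair
$(u_\gamma,w_\gamma)$ is separated. Assume that $V$ is not a.e. zero. Put $V_h(x)=V(x,x+h)$ and
$h_0=\inf\{h>0:\|V_h\|_1>0\}$. Then there is a finite set $C\subset\dT$ such that, for every $h>h_0$, the function
$V_h$ vanishes a.e. outside $C+[h_0-h,0]$.
\end{lem}

\begin{proof}
Take one partition into arcs which suits all the pairs, and lift it to $\dR$. Split each arc, periodically, into
finitely many measurable cells on which all the $u_\gamma$ and $w_\gamma$ are constant. Discard the null cells. Then
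$V$ is constant on each product $A\times B$ of cells, and it is zero if $A$ and $B$ lie in the same arc.

Suppose that the constant is not zero and that the arc of $A$ is to the left of that of $B$. Let
$\alpha=\operatorname{ess\,sup}A$ and $\beta=\operatorname{ess\,inf}B$. By Fubini's theorem, $h_0\leq\beta-\alpha$.
Hence almost every $x\in A$ with $x+h\in B$ satisfies $\alpha\geq x\geq\beta-h\geq\alpha+h_0-h$. The numbers $\alpha$
form a finite set modulo $1$.
\end{proof}

Since $h\mapsto V_h$ is continuous into $L^1$, there are $h>h_0$ arbitrarily close to $h_0$ with $\|V_h\|_1>0$.

\subsection{Periodicity of the multiplier.}
Let $G_M=(M^{-1}\dZ/\dZ)\times E$. We shall use the identity, valid for a.e. $z$,
\begin{equation}
\label{coset}
\sum_{l\in G_M}u(z+l)\,\overline{r(l)}=|G_M|\sum_{s\in r+M\dZ\times\{0\}}\wh u(s)\,s(z).
\end{equation}

\begin{lem}
\label{lemper}
After multiplication by a translation, any $\chi\in\Gamma$ has finite order and $\chi(k,\iota)$ depends only on
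$\iota$ and on $k$ modulo some integer $N$.
\end{lem}

\begin{proof}
Choose disjoint compact intervals $I,J$, both charged by the law of $f(U)$. For $j\in\dZ$, let
$$
V^{(j)}_h(x)=\sum_{\epsilon\in E}\ind\{F_{\chi^j}(x,\epsilon)\in I\}\,\ind\{F_{\chi^j}(x+h,\epsilon)\in J\}.
$$
If $(k,0)=s+s'$ with $s,s'\in S$, the number $\chi_2(k)=\chi(s)\chi(s')$ depends only on $k$, by \eqref{defGamma}.
For such $k$, the $k$-th Fourier coefficient of $V_h^{(j)}$ is $\chi_2(k)^j$ times that of $V_h^{(0)}$. For other $k$,
both vanish. In particular, these nonnegative functions have the same integral, hence the same $h_0$.

Since translations belong to $\Gamma$, Lemmas \ref{lemsep} and \ref{lemloc} apply for each $j$. Normalize the
integrals to one and let $h$ decrease to $h_0$ along a suitable sequence. We obtain finitely supported probability
measures $\mu_j$ with $\wh\mu_j=\chi_2^j\wh\mu_0$ where $\chi_2$ is defined, and $\wh\mu_j=0$ elsewhere. Consequently,
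$$
\mu_{\pm j}*\mu_0^{*(j-1)}=\mu_{\pm1}^{*j}\quad(j\geq1),\qquad\mu_1*\mu_{-1}=\mu_0*\mu_0.
$$

Let $m_j$ be the image of $\mu_j$ in the group algebra $\dC[\dR/\dQ]$. The supports of $m_{-1},m_0,m_1$ generate a
free abelian group $H_0$ of finite rank. Thus $\dC[H_0]$ is a ring of Laurent polynomials. It has unique
factorization, and its units are the monomials. Restricting $m_{\pm j}$ to $H_0$, we see that $m_0^{j-1}$ divides
$m_{\pm1}^j$ in this ring for all $j\geq1$. Comparing the exponents of irreducible factors shows that $m_0$ divides
$m_1$ and $m_{-1}$. As $m_1m_{-1}=m_0^2$, the quotient $m_1/m_0$ is a monomial, of total mass one. Hence $\mu_1$ and a
translate of $\mu_0$ have the same image in $\dR/\dQ$. Their supports being finite, there are $N$ and $t$ such that
$$
\wh\mu_1(k)=e(-kt)\,\wh\mu_0(k)\qquad(k\in N\dZ).
$$

The Skolem--Mahler--Lech theorem \cite{Lech} states that the integer zeros of a finite sum $\sum c_l\lambda_l^k$, with
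$c_l\in\dC$ and $\lambda_l\in\dC\setminus\{0\}$, form the union of a finite set and of finitely many residue classes.
Since $\wh\mu_0(0)=1$, we may replace $N$ by a multiple so that $\wh\mu_0$ has no zero in $N\dZ$. After multiplying
$\chi$ by a translation, we get $\chi_2=1$ on $N\dZ$. This means that $\chi(s)=\chi(s')$ whenever
$s-s'\in N\dZ\times\{0\}$.

Now let $r\in S$ and let $u\in\cA$ be an indicator with $\wh u(r)\neq0$. The sum \eqref{coset} with $M=N$ is not a.e. zero.
It is multiplied by $\chi(r)^j$ when $u$ is replaced by the indicator $T_\chi^ju$. As its left side has finitely many
possible values, $\chi(r)$ is a root of unity. Since $\chi$ takes finitely many values, it has finite order.
\end{proof}

An element of finite order is a product of powers of itself having prime power orders. So we may assume from now on that
$$
\chi(s)=e\bigl(\sigma(s)/q\bigr),\qquad\sigma:S\to\dZ/q\dZ,
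$$
where $q>1$ is a power of a prime $\ell$, and that $\sigma$ has a period $N$ divisible by $2q$. On $\cA$, the operator
$T_\chi$ is then a linear combination of translations by elements of $G_N$.

Let $\bZ$ be the profinite completion of $\dZ$, that is, the product over all primes of the rings of adic integers.
Write $\bZ=\dZ_\ell\times\dZ'$, where $\dZ_\ell$ is the ring of $\ell$-adic integers. Define
$$
\Sigma=\text{the closure of }\bigl\{(k,\iota,\sigma(k,\iota)):(k,\iota)\in S\bigr\}
\text{ in }\bZ\times\wh E\times\dZ/q\dZ.
$$
This compact set is symmetric and contains $0$. Moreover,
\begin{equation}
\label{galois}
\Sigma\text{ is invariant under multiplication by the units of }\bZ.
\end{equation}
To see this, we use Galois conjugation as in \cite{GM}. Let $N$ divide $M$, let $j$ be coprime to $M$, and take $r$ and $u$
as at the end of the last proof. The left sides of \eqref{coset} for $u$ and $T_\chi u$ lie in $\dZ[e(1/M)]$. On a set of
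positive measure, they are nonzero and their ratio is $\chi(r)$. The automorphism $e(1/M)\mapsto e(j/M)$ turns them into the
sums associated with $jr$. Hence the class of $jr$ modulo $M$ meets $S$, and $\chi=\chi(r)^j$ on it. This proves \eqref{galois}.

\subsection{An exclusion principle.}
Condition \eqref{defGamma} concerns exact relations between integers. The next lemma transfers it to certain relations in $\bZ$.

\begin{lem}
\label{lemexcl}
Let $(t,\iota,b)$ be an interior point of $\Sigma+\Sigma$. Suppose that $(t,\iota,b')$ is a sum of at most $n-2$ elements
of $\Sigma$, one of which has a nonzero coordinate in $\bZ$. Then $b=b'$.
\end{lem}

\begin{proof}
Let $D_m(b)$ be the set of integers $k$ such that $(k,\iota)=s_1+\cdots+s_m$ with $s_i\in S$ and $\sum\sigma(s_i)=b$.

\medskip
\noindent\emph{Step 1.} Let $m\in\{2,4\}$ and $b\in\dZ/q\dZ$ be arbitrary, and let $P$ be a residue class modulo some $M$.
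Suppose that $P$ contains an element of $D_m(b)$, represented by characters $s_i=(k_i,\iota_i)$ with $k_2\neq0$. We claim
that there is a finite set $C$ with the following property: for every $\eta>0$, some nonzero bounded function on $\dT$ is
supported in $C+[-\eta,\eta]$ and has its spectrum in $D_m(b)\cap P$.

For $\gamma=(l,j)\in G_M\times\dZ/q\dZ$, put
$$
u^\gamma=(T_\chi^ju)(\cdot+l),\qquad\psi(\gamma)=\prod_{i\leq m}s_i(l)\chi(s_i)^j.
$$
Let $u_1=\ind\{F\in I\}$ and $u_2=\ind\{F\in J\}$, with $I,J$ chosen below. If $m=4$, choose also indicators $u_3,u_4\in\cA$
with $\wh u_i(s_i)\neq0$. For $x,y_2\in\dT$, $y_3,y_4\in G$ and $y_1=0$, consider
\begin{equation}
\label{proj}
\frac1{q|G_M|}\sum_\gamma\overline{\psi(\gamma)}\prod_{i\leq m}u_i^\gamma(x+y_i).
\end{equation}
By orthogonality of characters, its Fourier expansion consists of the terms $\prod\wh u_i(r_i)r_i(x+y_i)$ for which
$\sum r_i\in P\times\{\iota\}$ and $\sum\sigma(r_i)=b$. As a function of $x$, it therefore has its spectrum in $D_m(b)\cap P$.

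Let $\pi_s$ be the complex measure on $\dR$ such that $\int\phi\,d\pi_s=\wh{\phi\circ F}(s)$. The Fourier coefficient of
\eqref{proj} at the frequency of the term $(s_1,\dots,s_m)$ is $\Pi(I\times J)\prod_{i\geq3}\wh u_i(s_i)$. Here $\Pi$ is
$\pi_{s_1}\otimes\pi_{s_2}$, to which $\pi_{s_1+(0,1)}\otimes\pi_{s_2+(0,1)}$ may have to be added in case (ii). In that case
$\pi_{(k,0)}$ is even and $\pi_{(k,1)}$ is odd, so the two terms cannot cancel. Thus $\Pi\neq0$. The first marginal of $\Pi$ is
zero because $k_2\neq0$, so $\Pi$ is not carried by the diagonal. We can therefore choose disjoint compact intervals $I,J$ with
$\Pi(I\times J)\neq0$.

If $m=4$, fix $y_3,y_4$ such that \eqref{proj} is a nonzero function of $(x,y_2)$. By Lemma \ref{lemsep}, the restrictions to $\dT$ of
$u_1^\gamma\prod_{i\geq3}u_i^\gamma(\cdot+y_i)$ and $u_2^\gamma$ are separated. Lemma \ref{lemloc}, with $h=y_2$, proves the claim.

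\medskip
\noindent\emph{Step 2.} Fix a $\dQ$-linear complement $H$ of $\dQ$ in $\dR$. Let $V$ be a bounded function supported in
$C+[-\eta,\eta]$, with $C$ finite. Split $V$ according to the points of $C$, and decompose real representatives of these points
along $\dQ\oplus H$. On each residue class modulo a common denominator of their rational parts, we get
\begin{equation}
\label{form}
\wh V(k)=\sum_{y\in C_H}e(-ky)\,\wh{\rho_y}(k).
\end{equation}
The finite set $C_H\subset H$ and the denominator depend only on $C$. The $\rho_y$ are bounded functions on $\dR$ supported in $[-\eta,\eta]$.

Assume now that $b\neq b'$. By \eqref{defGamma}, the sets $D_2(b)$ and $D_{n-2}(b')$ are disjoint. The hypotheses provide a residue
class $P$ such that $D_2(b)$ meets every residue class contained in $P$, and such that Step 1 applies to $D_{n-2}(b')\cap P$. Call
$V'_\eta$ the functions that it gives. There is a residue class $P'\subset P$ on which, for arbitrarily small $\eta$, the transform of
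$V'_\eta$ has the form \eqref{form}, with functions $\rho'_y$, and is not identically zero.

The set $D_2(b)\cap P'$ is infinite, so it contains a nonzero integer and Step 1 applies to it. We get functions $V_\eta$ and a class
$P''=r+M\dZ\subset P'$ on which, for arbitrarily small $\eta$, the transform of $V_\eta$ has the form \eqref{form} and is not identically
zero. Take one function from each family, both with parameter at most $\eta$. Their spectra are disjoint, so
$$
\sum_{z\in Z}e(-kz)\,\wh{\kappa_z}(k)=0\quad(k\in P''),
\qquad\text{where}\quad\kappa_z=\sum_{y+y'=z}\rho_y*\rho'_{y'}.
$$
The finite set $Z\subset H$ and the modulus $M$ do not depend on $\eta$. Equivalently, we have on $\dT$
$$
\sum_{z\in Z}\sum_{l=0}^{M-1}e(-rl/M)\,\kappa_z(x-z+l/M)=0.
$$
The points $z-l/M$ are distinct modulo $1$, and $\kappa_z$ is supported in $[-2\eta,2\eta]$. For small $\eta$, the terms have
disjoint supports, and so all the $\kappa_z$ vanish. But let $y$ and $y'$ be the largest indices with $\rho_y\neq0$ and $\rho'_{y'}\neq0$.
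Then $\kappa_{y+y'}=\rho_y*\rho'_{y'}$, whose Fourier transform is a product of two nonzero entire functions. This is a contradiction.
\end{proof}

\subsection{Reduction to signs.}
Interior points of $\Sigma+\Sigma$ will come from Steinhaus' theorem: if a compact set $\Xi\subset\dZ'$ has positive Haar measure, then
$\Xi-\Xi$ is a neighbourhood of $0$. Positive measure will come from the following form of the BCH bound of coding theory.

\begin{itemize}
\item[(B)] Let a field contain a primitive $M$-th root of unity. A nonconstant vector over this field, indexed by $\dZ/M\dZ$ and constant on
$L$ consecutive indices, has at least $L$ nonzero Fourier coefficients.
\end{itemize}

Indeed, after subtracting the constant, the vector is nonzero and has $L$ consecutive zeros. By the Vandermonde determinant it has at least
$L+1$ nonzero coefficients, and only one coefficient has been changed.

Call a level $c$ \emph{regular} if it is not a value of $F$ on $G_N$. By right-continuity, every linear combination of translates of $u_c$ by
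$G_N$ is then constant on each arc $(0,\delta)\times\{\epsilon\}$, for some $\delta>0$. Only finitely many levels are not regular, and
$c\mapsto u_c$ is right-continuous in $L^2$.

Since $D=1$, there is $s=(k,\iota)\in S$ with $k$ not divisible by $\ell$. Take a regular $c$ with $\wh u_c(s)\neq0$. On some circle
$\dT\times\{\epsilon\}$, the function $u_c-u_c(\cdot+1/\ell)$ is nonzero. It has mean zero there and is constant on $(0,\delta)$. Its frequencies
are first coordinates of elements of $S$, and none is divisible by $\ell$. For large $M$ it does not have period $1/M$, so it is nonconstant on a set
of cosets of $M^{-1}\dZ/\dZ$ of positive measure. By (B) and \eqref{coset}, its frequencies occupy at least $\delta M-1$ classes modulo $M$. Their
closure in $\bZ$ thus has measure at least $\delta$.

It follows from \eqref{galois} that, for some $\iota_0$ and $b_0$, the set
$$
\Xi=\bigl\{\xi\in\dZ':((1,\xi),\iota_0,b_0)\in\Sigma\bigr\}
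$$
has positive measure. Replacing $\sigma(k,\iota)$ by $\sigma(k,\iota)-b_0k$ multiplies $\chi$ by a translation, so we may take $b_0=0$. Then $\Sigma$
contains $((\lambda,\xi),\iota_0,0)$ for all $\xi\in\Xi$ and all units $\lambda$ of $\dZ_\ell$. The differences of two units fill the open set
$2\dZ_\ell$. Therefore
\begin{equation}
\label{inteven}
((\lambda,0),0,0)\text{ is interior to }\Sigma+\Sigma\text{ for every }\lambda\in2\dZ_\ell.
\end{equation}

Let $s=(k,\iota)\in S$. Subtract from $(k,\iota,\sigma(s))$ its product by the unit $(-1,1)\in\dZ_\ell\times\dZ'$. This gives
$((2k,0),0,2\sigma(s))\in\Sigma+\Sigma$. If $k\neq0$, Lemma \ref{lemexcl} and \eqref{inteven} yield $2\sigma(s)=0$. If $k=0$, the same holds because
$s=-s$. For odd $\ell$, we conclude that $\sigma=0$, as required. For $\ell=2$, we conclude that $\chi$ takes its values in $\{-1,1\}$.

\subsection{End of the proof of Theorem \ref{thmrec}.}
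We may now take $\ell=q=2$, and \eqref{inteven} still holds. The \emph{type} of $((\lambda,\xi),\iota,b)\in\Sigma$ is
$(\lambda\bmod2,\iota,b)$. It belongs to $\Lambda\times\dZ/2\dZ$, where $\Lambda=\dZ/2\dZ\times\wh E$. Let $\Xi_\tau$ be the compact set of the
coordinates $\xi$ of the elements of type $\tau$. Say that $(w,b)\in\Lambda\times\dZ/2\dZ$ is \emph{frequent} if it equals $\tau-\tau'$ for two types
such that $\Xi_\tau\cap\Xi_{\tau'}$ has positive measure. A frequent pair $(w,b)$ has the following properties.

\begin{itemize}
\item[(a)] For some $(\lambda,\iota)$ which reduces to $w$, the point $((\lambda,0),\iota,b)$ is a sum of two elements of $\Sigma$ with nonzero
coordinates in $\bZ$.
\item[(b)] If $w=(1,\iota)$, then $((\lambda,0),\iota,b)$ is interior to $\Sigma+\Sigma$ for every odd $\lambda\in\dZ_2$.
\end{itemize}

For (a), subtract two elements having the same nonzero $\xi\in\Xi_\tau\cap\Xi_{\tau'}$. For (b), note that one of the two types is odd. By \eqref{galois},
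the coordinate $\lambda$ of an element of that type can be replaced by any odd number. It remains to apply Steinhaus' theorem to $\Xi_\tau\cap\Xi_{\tau'}$.

We compare these points by means of Lemma \ref{lemexcl}. By (a) and \eqref{inteven}, a frequent pair $(0,b)$ has $b=0$. By (a) and (b), two frequent pairs with
the same $w=(1,\iota)$ have the same $b$. In case (ii), we may also add two points given by (a), because $n-2=4$. Comparing their sum with \eqref{inteven} shows
that $b$ is determined by $w$ for $w=(0,1)$ as well. Comparing it with (b) shows that, if the three nonzero values of $w$ all occur, the three values of $b$ add
up to zero.

In both cases, there is thus a linear form $L$ on $\Lambda$ such that $b=L(w)$ for all frequent pairs. Subtracting $L(k\bmod2,\iota)$ from $\sigma(k,\iota)$
multiplies $\chi$ by a translation and preserves \eqref{inteven}. So we may assume that
\begin{equation}
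\label{nofreq}
\text{every frequent pair has }b=0.
\end{equation}

\begin{lem}
\label{lempar}
Let $\chi=(-1)^\sigma\in\Gamma$ have period $N$, with $\chi\neq1$. Then either some frequent pair has $b=1$, or $f$ takes exactly two values and $f_\chi$ is
obtained by exchanging them.
\end{lem}

\begin{proof}
Put $R^\pm_c=\ind\{f\leq c\}\pm\ind\{f_\chi\leq c\}$. The frequencies of $R_c^+$ are first coordinates of elements of $\sigma^{-1}(0)$, and those of $R_c^-$ are
first coordinates of elements of $\sigma^{-1}(1)$. Moreover $R_c^+\equiv R_c^-$ modulo $2$.

Suppose that this common reduction is not a.e. constant, for some $c$. We may take $c$ regular, so that the reduction is constant on an arc $(0,\delta)$. Let $M$ be odd
and large. Some nonconstant vector $(R_c^-(x+l/M)\bmod2)_l$ occurs for a set of $x$ of positive measure. Apply (B) in the quotient of $\dZ[e(1/M)]$ by a maximal ideal
containing $2$, where $e(1/M)$ still has order $M$. For at least $\delta M-1$ residues $r$, both sums $\sum_lR_c^\pm(x+l/M)e(-rl/M)$ are nonzero in this field, hence in
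$\dC$. Each of these residues is therefore attained both by $\sigma^{-1}(0)$ and by $\sigma^{-1}(1)$. Since this holds for all large odd $M$, the closures of the projections of
these two sets to $\dZ'$ meet in a set of measure at least $\delta$. There are finitely many types, so some frequent pair has $b=1$.

Otherwise, for every $c$, the set $B'_c=\{f_\chi\leq c\}$ coincides a.e. with $B_c=\{f\leq c\}$ or with its complement. As $f_\chi\neq f$, the complement occurs for some $c_0$.
Both families increase with $c$. For $c<c_0$, this forces either $B_c=B'_c=\emptyset$ or $(B_c,B_c')=(B_{c_0},B'_{c_0})$. For $c>c_0$, it forces either $B_c=B'_c=\dT$ or
$(B_c,B_c')=(B_{c_0},B'_{c_0})$. Since $f$ is not constant, this is the second alternative.
\end{proof}

By \eqref{nofreq}, either $\chi=1$ and we are done, or $f_\chi$ exchanges the two values of $f$.

Consider the latter situation in case (i). Then $\sigma=1$ on $S\setminus\{0\}$. Put $\sigma'(k)=\sigma(k)+k$. If $\sigma'=0$, then $\chi$ is the translation by $1/2$.
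Suppose that $\sigma'\neq0$. The set $S$ contains odd integers and $\sigma'$ vanishes on them, so the second alternative of Lemma \ref{lempar} fails for $\sigma'$. Hence some
frequent pair has $\sigma'$-difference $1$. By \eqref{nofreq}, the pair $(1,0)$ is frequent for $\sigma$. So, by (b) and \eqref{inteven}, the point $((\lambda,0),0,0)$ is
interior to $\Sigma+\Sigma$ for every $\lambda\in\dZ_2$.

On the other hand, let $u$ be the indicator of one of the two values of $f$. Since $T_\chi u=1-u$, the function $2u-1$ has mean zero. Its sum over any coset of odd order $M$ is odd.
By \eqref{coset}, $S$ contains a nonzero multiple of every odd $M$. By compactness, $\Sigma$ contains a point $((\lambda,0),0,1)$. Here $\lambda\neq0$, because $\sigma$ is periodic
and $\sigma(0)=0$. This contradicts Lemma \ref{lemexcl}, and (i) is proved.

In case (ii), if the two values of $f$ are opposite, then $f_\chi=-f$. If they are not, $|f|$ determines $f$. By Lemma \ref{lemmult}, $|f|$ and $|f_\chi|$ have the same four-point
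laws. By (i), $|f_\chi|$ is a translate of $|f|$, so $f_\chi$ is a translate of $f$. In either event $F_\chi$ is a translate of $F$, which means that $\chi$ is a translation.
This proves (ii). \hfill$\square$

\section{PROOFS OF THE STATISTICAL RESULTS}

\subsection{Proof of Theorem \ref{thmid}.}
We say that a quantity \emph{agrees} if it is the same in the two models. Let $W(x)=f(U+x)$, with $U$ uniform and independent of $(a,v)$, and let $Z(x)=aW(x)+v$.

\medskip
\noindent\emph{Removing the shifts and the noise.}
The density $g$ agrees, and so does the conditional law of the responses given the times $x\in\dT^n$, for a.e. $x$. Average this law over the common rotations of $x_1,\dots,x_n$.
We find that the law of $(Z(x_i)+\veps_i)_{i\leq n}$ agrees for a.e. $x$. It then agrees for all $x$, by continuity of translation in $L^1$.

We now use Kotlarski's argument \cite{Kot}. Near $0$, let $R$ be the ratio of the characteristic functions of $\nu^*$ and $\nu$. Comparing the law at one time with the law at two equal
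times gives $R(t_1+t_2)=R(t_1)R(t_2)$. Hence $R(t)=\exp(ict)$ near $0$, with $c$ real. Moving the constant $c$ from $\veps^*$ to $v^*$, we may assume that $R=1$ near $0$. The
characteristic function of the bounded vector $(Z(x_i))_{i\leq n}$ then agrees near $0$, and so its law agrees.

\medskip
\noindent\emph{The law of $|a|$.}
Call a time \emph{free} if we integrate over it uniformly. The values $W_i$ of $W$ at free times are independent copies of $f(U)$, independent of $(U,a,v)$. Write $Z_i=aW_i+v$ and
$d_j=\dE[(W_1-W_2)^{2j}]>0$. Since $d_1=2$,
$$
\dE[(Z_1-Z_2)^{2j}]=d_j\,\dE[a^{2j}],\qquad
\dE[(Z_1-Z_2)^{2j}(Z_3-Z_4)^2]=2d_j\,\dE[a^{2j+2}].
$$
Taking ratios, we see that the even moments of $a$ agree, and so does the law of $|a|$. For $j\geq2$, put
$$
\kappa_j=\dE\bigl[(W_1-W_2)^{j-1}(W_1-W_3)\bigr].
$$
This is $\dE[W_1^j]$ plus a polynomial in the lower moments, so the $\kappa_j$ determine the law of $W_1$.

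\medskip
\noindent\emph{Positive scales.}
Here all the moments of $a$ agree. Since $\dE[a^j]\kappa_j$ agrees, so does the law of $W_1$. Next,
$$
\dE\bigl[(Z_1-Z_2)^{2j}Z_3^l\bigr]=d_j\sum_{i=0}^l\binom li\dE[W_1^i]\,\dE[a^{2j+i}v^{l-i}].
$$
By induction on $l$, the moment $\dE[a^{i}v^l]$ agrees for even $i$, and then for all $i$, because $a^i$ is a uniform limit of polynomials in $a^2$. Finally, let $P$ be a monomial
of degree $j$, and write $Z(x)=(Z(x_i))_i$ and $W(x)=(W(x_i))_i$. Then
\begin{equation}
\label{triang}
\dE[P(Z(x))]=\dE[a^j]\,\dE[P(W(x))]+\cdots,
\end{equation}
where the omitted terms involve only moments of $(a,v)$ and moments of $W(x)$ of lower degree. By induction on $j$, the four-point laws of $f$ agree. Theorem \ref{thmrec} gives (i).

\medskip
\noindent\emph{Scales of unknown sign.}
Call a polynomial \emph{invariant} if it is unchanged when one constant is added to all its variables. As the even moments of $a$ agree,
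\begin{equation}
\label{even}
\dE[P(W(x))]\text{ agrees for every even invariant polynomial $P$ in six variables.}
\end{equation}
With two triples of free times, we find that $\kappa_i\kappa_j$ agrees whenever $i+j$ is even. Since $\kappa_2=1$, the $\kappa_j$ of even index agree, and those of odd index agree up to a
common sign. Replacing $(f^*,a^*)$ by $(-f^*,-a^*)$ if necessary, we may assume that the law of $W_1$ agrees.

\emph{Suppose first that this law is not symmetric.} Then $\kappa_j\neq0$ for some odd $j$. Using three free times to multiply by $\kappa_j$, we extend \eqref{even} to all invariant polynomials in
three variables. Let $L_k(t)$ be the $k$-th Fourier coefficient of $\exp(tf)$. Making one of the three remaining times free, we see that
$$
L_0(-t_1-t_2)\,\dE\bigl[\exp(t_1W(x_1)+t_2W(x_2))\bigr]
$$
agrees. Hence the two-point laws agree. As in Lemma \ref{lemmult} with $E=\{1\}$, there is a function $\chi$ of modulus one on $S$, with $\chi(0)=1$, such that $L_k^*=\chi(k)L_k$ on $S$, while
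both functions vanish for $k\notin S$.

Let $k_1,\dots,k_4\in S$ have sum zero, let $k_5=0$, and consider $A(t)=\prod_{i\leq5}L_{k_i}(t_i)$ on the hyperplane $\sum t_i=0$. By \eqref{even}, $\dE[\cosh(\sum t_iW(x_i))]$ agrees.
Taking its Fourier coefficient at $(k_1,\dots,k_5)$ gives
$$
\bigl(\chi(k_1)\cdots\chi(k_4)-1\bigr)\bigl(A(t)+A(-t)\bigr)=0.
$$
If $A$ were odd, the meromorphic functions $R_k(t)=L_k(-t)/L_k(t)$ would satisfy $\prod R_{k_i}(t_i)=-1$ on the hyperplane. Logarithmic differentiation would give
$(R_{k_1}'/R_{k_1})(t_1)=(R_0'/R_0)(t_5)$, where $t_1$ and $t_5$ vary independently. So $R_0'/R_0$ would be constant, equal to its value $-2\int f=0$ at the origin. Then $R_0=1$ and $W_1$ would be
symmetric, which is excluded. Thus $\chi(k_1)\cdots\chi(k_4)=1$. The four-point laws therefore agree, and Theorem \ref{thmrec} (i) applies.

\emph{Suppose now that $W_1$ is symmetric.} Then
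$$
\dE\bigl[(Z_5-Z_6)^{2j}(Z_5+Z_6)^l\,\big|\,a,v\bigr]=2^ld_j\,a^{2j}v^l+\cdots,
$$
where the omitted terms form a polynomial in $(a^2,v)$ of lower degree in $v$, the same in both models. Every polynomial in $(a^2,v)$ is therefore the conditional expectation of a polynomial in
$(Z_5,Z_6)$, again the same in both models. It follows that the law of $(|a|,v,Z(x_1),\dots,Z(x_4))$ agrees, and so does that of
$$
\bigl(|a|,\ v,\ \operatorname{sign}(a)W(x_1),\dots,\operatorname{sign}(a)W(x_4)\bigr).
$$
Put $m=\dE[\operatorname{sign}(a)\mid|a|,v]$. The four-point moments of $W$ of even degree agree, and each moment $M$ of odd degree satisfies $mM=m^*M^*$.

If $mM$ is not a.s. zero for some $M$, there is a constant $c$ such that $M^*=cM$ for all the moments of odd degree. The moments $\dE[W(x_1)^jW(x_2)^j]$ show that $|\wh{f^j}(k)|$ agrees for all $j,k$.
The Fourier coefficients of $M$, as a function of $x$, are products of the numbers $\wh{f^j}(k)$. Hence $c=\pm1$. So $f$ and $cf^*$ have the same four-point laws, and Theorem \ref{thmrec} (i) applies.

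Otherwise, in each model, either $m=0$ a.s. or all the four-point moments of odd degree vanish. In the second event, Theorem \ref{thmrec} (i) shows that the opposite of the shape is one of its translates.
In either event, $Z$ has the law of $|a|\epsilon W+v$, where $\epsilon$ is an independent fair sign. As the law of $(|a|,v)$ agrees, the induction \eqref{triang} shows that the symmetrized six-point laws
agree. Theorem \ref{thmrec} (ii) completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{thmsharp}.}
Let $b$ be an even $C^\infty$ function supported in $(-1/8,1/8)$, with $0\leq b\leq1$ and $b=1$ exactly at $0$. Consider the periodic sequences whose values, starting from index $0$, are
$$
h_5=(0,1,-1,-1,1),\qquad h_7=(0,1,-1,0,0,-1,1),\qquad h_4=(1,-1,-1,1).
$$
Define
$$
\bigl(c_0(l),c_1(l),c_2(l)\bigr)=
\begin{cases}
\bigl((-1)^lh_5(l),\ (-1)^lh_7(l),\ 2\bigr)&\text{in case (i)},\\
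\bigl(h_5(l),\ (-1)^lh_7(l),\ 2h_4(l)\bigr)&\text{in case (ii)},
\end{cases}
$$
and, with $y=140x$,
$$
f^\pm(x)=\sum_{l\in\dZ}\Bigl(\pm c_0(l)b(y-l)+c_1(l)\bigl[b(y-l-\tfrac14)+b(y-l+\tfrac14)\bigr]+c_2(l)b(y-l-\tfrac12)\Bigr).
$$
These functions are smooth and have period $1$. They are even, since $c_0$ and $c_1$ are even and $c_2(-l-1)=c_2(l)$. Their three components have disjoint supports.

Write $140\,U=L+U'$, with $L$ uniform modulo $140$ and $U'$ uniform on $[0,1)$, and condition on $U'$. Each time $x_i$ then meets at most one component, and which one does not depend on $L$. The residues
of $L$ modulo $4$, $5$ and $7$ are independent. Put $\beta=(-1)^L$.

In case (i), components $0$ and $1$ are independent given $\beta$. With three times, one of them is met at most once. Its contribution then has a symmetric conditional law, which does not depend on $\beta$.
Since $\beta$ is a fair sign, changing the sign of component $0$ does not affect the joint law. So $f^+$ and $f^-$ have the same three-point laws.

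In case (ii), the three components of $\epsilon f^\pm(U+\cdot)$ are independent given $(\epsilon,\beta)$. Their conditional laws depend only on $\pm\epsilon$, $\epsilon\beta$ and $\beta$ respectively.
For the last one, this is because $h_4(l+2)=-h_4(l)$. With five times, one component is met at most once, and the law of its contribution does not depend on the corresponding sign. The two other signs are
independent and fair. So $f^+$ and $f^-$ have the same symmetrized five-point laws.

Suppose that $f^-=\tau f^+(\cdot+t)$ with $\tau=\pm1$. Looking at the points where $|f^\pm|=2$, we get $t=j/140$ for an integer $j$. A nonzero sequence of odd period is never a translate of its opposite.
In case (i), where $\tau=1$, component $0$ thus forces $j$ to be odd and component $1$ forces it to be even. In case (ii), component $0$ forces $\tau=-1$, component $1$ then forces $j$ to be odd, and component $2$
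forces $j\equiv2$ modulo $4$. Both cases are impossible.

Finally, $f^+$ and $f^-$ have the same mean and variance, and the mean is zero in case (ii). Normalizing them to satisfy $(\cH_2)$ preserves all these properties. Conditioning on the times and adding the errors gives the
stated equalities of laws. \hfill$\square$

\subsection{Proof of Theorem \ref{thmest}.}
With the weak topology on $Q$, the space $\Omega$ is compact and metrizable. If $\varphi_m$ corresponds to $(k,t)$, then
$$
\Phi_m(\omega)=\int\prod_{i=1}^n\Bigl(\int_\dT e\bigl(k_ix+t_i(af(x-\theta)+v)\bigr)g(x)\,dx\int_\dR e(t_iy)\,d\nu(y)\Bigr)dQ(a,\theta,v).
$$
The integrand is jointly continuous in $(f,g,\nu,a,\theta,v)$, so $\Phi_m$ is continuous. In particular, a measurable minimizer of $C_p$ exists. The function
$$
\Delta(\omega,\omega^*)=\sup_{m\geq1}\frac1m\bigl|\Phi_m(\omega)-\Phi_m(\omega^*)\bigr|
$$
is also continuous. The $\varphi_m$ determine probability measures on $\dT^n\times\dR^n$. By Theorem \ref{thmid}, $\Delta$ is therefore positive on the compact set $\{d(f,f^*)\geq\delta\}$. It is bounded below there by some $\eta>0$.

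Let $Q_p$ be the empirical law of $(a_j,\theta_j,v_j)_{j\leq p}$, and let $\omega_p=(f,g,\nu,Q_p)\in\Omega$. By \eqref{recursion},
$$
\Bigl|\wh\Phi_{p,m}-\frac1p\sum_{j=1}^p\varphi_m(X_j,Y_j)\Bigr|\leq\frac mp,
$$
and this average of independent variables of modulus one has expectation $\Phi_m(\omega_p)$. Let $p\geq4/\eta$. The indices $m>p$ contribute less than $\eta$ to $\Delta$. If $d(f,\wh f_p)\geq\delta$, the triangle inequality and
the minimizing property thus give $C_p(\omega_p)\geq\eta/2$. Only the indices $m\leq4/\eta$ can achieve this bound. Hoeffding's inequality for these finitely many averages proves the exponential estimate for large $p$, and enlarging
$C$ covers the other values of $p$. The almost sure convergence follows from the Borel--Cantelli lemma. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{AB} \textsc{Agulnick, A., and Busick-Warner, T.} Higher-order autocorrelations on finite abelian groups. arXiv:2604.13310 (2026).

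\bibitem{BNR} \textsc{Bandeira, A. S., Rigollet, P., and Weed, J.} Optimal rates of estimation for multi-reference alignment. arXiv:1702.08546 (2017).

\bibitem{BF} \textsc{Bercu, B., and Fraysse, P.} A Robbins--Monro procedure for estimation in semiparametric regression models. \emph{Ann. Statist. 40} (2012), 666--693.

\bibitem{BC} \textsc{Bigot, J., and Charlier, B.} On the consistency of Fr\'echet means in deformable models for curve and image analysis. \emph{Electron. J. Stat. 5} (2011), 1054--1089.

\bibitem{BG} \textsc{Bigot, J., and Gadat, S.} A deconvolution approach to estimation of a common shape in a shifted curves model. \emph{Ann. Statist. 38} (2010), 2422--2464.

\bibitem{BGe} \textsc{Bigot, J., and Gendre, X.} Minimax properties of Fr\'echet means of discretely sampled curves. \emph{Ann. Statist. 41} (2013), 923--956.

\bibitem{BoG} \textsc{Bontemps, D., and Gadat, S.} Bayesian methods in the Shape Invariant Model (II): identifiability and posterior contraction rates on functional spaces. arXiv:1302.2044 (2013).

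\bibitem{Fraysse} \textsc{Fraysse, P.} Recursive estimation in a class of models of deformation. arXiv:1205.0880 (2012).

\bibitem{GLM} \textsc{Gamboa, F., Loubes, J.-M., and Maza, E.} Semi-parametric estimation of shifts. \emph{Electron. J. Stat. 1} (2007), 616--640.

\bibitem{GM} \textsc{Gr\"unbaum, F. A., and Moore, C. C.} The use of higher-order invariants in the determination of generalized Patterson cyclotomic sets. \emph{Acta Cryst. A 51} (1995), 310--323.

\bibitem{JK} \textsc{Jaming, P., and Kolountzakis, M. N.} Reconstruction of functions from their triple correlations. \emph{New York J. Math. 9} (2003), 149--164.

\bibitem{KK} \textsc{Keleti, T., and Kolountzakis, M. N.} On the determination of sets by their triple correlation in finite cyclic groups. arXiv:math/0603415 (2006).

\bibitem{KG} \textsc{Kneip, A., and Gasser, T.} Convergence and consistency results for self-modeling nonlinear regression. \emph{Ann. Statist. 16} (1988), 82--112.

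\bibitem{Kot} \textsc{Kotlarski, I.} On characterizing the gamma and the normal distribution. \emph{Pacific J. Math. 20} (1967), 69--76.

\bibitem{LSM} \textsc{Lawton, W. H., Sylvestre, E. A., and Maggio, M. S.} Self modeling nonlinear regression. \emph{Technometrics 14} (1972), 513--532.

\bibitem{Lech} \textsc{Lech, C.} A note on recurring series. \emph{Ark. Mat. 2} (1953), 417--421.

\bibitem{NS} \textsc{Neyman, J., and Scott, E. L.} Consistent estimates based on partially consistent observations. \emph{Econometrica 16} (1948), 1--32.

\bibitem{Pebody} \textsc{Pebody, L.} The reconstructibility of finite abelian groups. \emph{Combin. Probab. Comput. 13} (2004), 867--892.

\bibitem{Vimond} \textsc{Vimond, M.} Efficient estimation for a subclass of shape invariant models. \emph{Ann. Statist. 38} (2010), 1885--1912.

\end{thebibliography}

\end{document}
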